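# Updating the Variances in Paulson's Procedure for Large-Scale Normal Problems: Finite-Sample Validity and a Sharp Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallelized Paulson's procedure (PPP) of Zhong, Liu, Luo and Hong estimates the variances of $k$ independent normal alternatives once, from $n_0$ observations. Its validity theorem pays for this with a boundary constant of order $k^{2/(n_0-1)}$. We prove that the variances may be updated at every sample size $t$ without losing the finite-sample guarantees at level $1-\alpha$, if the exponent in the boundary uses $t-3$ in place of the degrees of freedom $t-1$. The result requires that $n_0\ge4$ and that either $n_0$ or $(k-1)/\alpha$ exceed an absolute constant, which we do not compute. The new boundary constant decreases to the known-variance constant. For fixed $n_0$ and bounded variances, the expected total sample size is $\mathcal O(k\log k)$, whereas PPP may need order $k^{1+2/(n_0-1)}$. Under the same restriction, we prove the correct-selection guarantee for the narrower Kim–Nelson region. For both procedures with the usual boundary slope, $t-3$ cannot be replaced by $t-\gamma$ for any $1\le\gamma<3$. In particular, the KN++ procedure is not valid in finite samples.

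*Key words:* ranking and selection, fully sequential procedures, unknown variances, variance updating, parallel computing

## 1. Introduction

A ranking-and-selection (R&S) procedure uses simulation output to find the largest of $k$ unknown means. A frequentist procedure must do so with a prescribed probability of correct selection (PCS). The procedures of Paulson (1964) and Kim and Nelson (2001) follow the partial sum difference of each pair of alternatives and eliminate one of the two when the difference leaves a triangular region. Zhong et al. (2022) adapted Paulson's procedure to parallel computing. Their procedure, PPP, makes $\mathcal O(k)$ comparisons per round. Their Theorem 2 proves its PCS guarantee, and their Theorem 3 proves a probably approximately correct (PAC) guarantee for a variant.

These theorems handle unknown variances by the argument of Stein (1945), which freezes the variance estimates after the first stage. The same is true of the sharper results of Hartmann (1991) and Kim and Nelson (2001), which use the bound of Fabian (1974). Freezing is expensive when $k$ is large. The height of the triangle grows like $k^{2/(n_0-1)}$, compared with $\log k$ for known variances, and later observations do nothing to reduce it.

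A natural remedy is to recompute the variances and the boundary constant at every round, as in the KN++ procedure (Kim and Nelson 2006; see Branke et al. 2007 for independent replications). To our knowledge, such triangular procedures have been shown to be valid only asymptotically, as the indifference-zone parameter tends to zero. Confidence sequences and always-valid tests do allow updating in finite samples (Lai 1976, Jourdan et al. 2023, Wang et al. 2024), but they replace the triangle by other boundaries.

In this paper, we keep the triangle and its nominal error level and determine the correction that updating requires. We obtain three results for normal observations. The first two assume that $n_0\ge4$ and $\max\{n_0,(k-1)/\alpha\}\ge n^*$, where $\alpha$ is the allowed error probability and $n^*$ is an absolute constant.

First, both guarantees of Zhong et al. (2022) hold with updated variances if the exponent in the boundary constant is $2/(t-3)$. This is true for all variances of the independent alternatives, all admissible slopes and any number of workers. The comparison cost per round remains $\mathcal O(k)$.

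Second, the PCS guarantee also holds with Fabian's smaller constant for all-pairwise screening without a batched final stage. Common random numbers (CRNs) are allowed in this version.

Third, the correction is sharp. With the usual slope and the exponent $2/(t-\gamma)$, $1\le\gamma<3$, the worst-case error probability for two alternatives exceeds $\alpha$ by an unbounded factor as $\alpha\to0$. The case $\gamma=1$ includes KN++. For the all-pairwise version that uses individual sample variances, the worst-case PCS tends to zero as $k\to\infty$.

Change of measure and the use of overshoot are standard in sequential analysis (Woodroofe 1982, Siegmund 1985). Simons (1968) proved a related result for fixed-width confidence intervals: at a given confidence level, boundedly many extra observations restore the nominal coverage. Our task is to obtain an inequality with no error term, uniformly over the confidence level and the variances.

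Two limitations should be noted. Our proof uses subsequences and gives no numerical value for $n^*$. Also, we improve the validity theory of triangular procedures, not the best growth rate among all procedures. Knockout tournaments attain a total sample size linear in $k$ by a different selection structure (Zhong and Hong 2022).

Section 2 reviews PPP. Section 3 proves the boundary-crossing inequality, and Section 4 applies it to the new procedures. Section 5 shows that the correction is necessary, and Section 6 concludes.

## 2. The Parallelized Paulson's Procedure

### 2.1. Problem Formulation

Alternative $i\in\{1,\ldots,k\}$ produces i.i.d. observations from $N(\mu_i,\sigma_i^2)$, with $\mu_i$ and $\sigma_i^2>0$ unknown. The alternatives are independent unless stated otherwise, and $\mu_1\le\cdots\le\mu_k$. Let $\bar X_i(t)$ and $S_i^2(t)$ be the sample mean and sample variance of the first $t$ observations. Put $Z_{ij}(t)=t[\bar X_i(t)-\bar X_j(t)]$.

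Fix $\delta>0$ and $0<\alpha<1-1/k$. The PCS guarantee requires selecting $k$ with probability at least $1-\alpha$ whenever $\mu_k-\mu_{k-1}\ge\delta$. The PAC guarantee requires that, for all means, the selected mean be within $\delta$ of $\mu_k$ with that probability. The slippage configuration is $\mu_1=\cdots=\mu_{k-1}=\mu_k-\delta$.

We write $\mathcal N$ for the total sample size. The positive constants $c$ and $C$ may change from line to line and are absolute unless stated otherwise.

### 2.2. The Procedure

Given $0<\lambda<\delta$, PPP uses
$$
h^2=\frac{n_0-1}{4(\delta-\lambda)}\left[\left(\frac{\alpha}{k-1}\right)^{-2/(n_0-1)}-1\right].
$$
At each round it finds the survivor $j$ that maximizes $t\bar X_j(t)-h^2S_j^2(n_0)$. It eliminates every other $i$ for which
$$
Z_{ji}(t)+\lambda t>h^2\left[S_i^2(n_0)+S_j^2(n_0)\right].
$$
A sole survivor is selected immediately. Otherwise the largest sample mean is selected at sample size $N_{\max}$, the maximum of $\lfloor h^2[S_i^2(n_0)+S_j^2(n_0)]/\lambda\rfloor+1$ over surviving pairs. When there are no more survivors than the $m$ workers, sampling proceeds directly to $N_{\max}$.

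The polynomial growth of $h^2$ carries over to the sample size.

**Proposition 1.** *In the slippage configuration with common variance $\sigma^2$ and $k\ge64$, PPP has $\mathbb E[\mathcal N]\ge2^{-14}kh^2\sigma^2/\delta$.*

*Proof.* Put $a=h^2\sigma^2$ and $T=a/(2048\delta)$. Let $F$ be the event that $t|\bar X_i(t)-\mu_i|\le a/16$ for all $i$ and all $t\le T$. Since $h^2\ge\log(k-1)/(2\delta)$, the Gaussian maximal inequality gives
$$
\mathbb P(F^c)\le2ke^{-4h^2\delta}\le2k/(k-1)^2 .
$$
The set $\mathcal A=\{i:S_i^2(n_0)\ge\sigma^2/4\}$ has expected size at least $3k/16$, by the Paley–Zygmund inequality. On $F$, no member of $\mathcal A$ is eliminated by time $T$, because $a/8+2\delta T\le a/4$. If $|\mathcal A|\ge2$, then also $N_{\max}>T$ up to that time. Hence
$$
\mathbb E[\mathcal N]\ge T\,\mathbb E[(|\mathcal A|-1)\mathbf 1_F]\ge T(3k/16-4)\ge Tk/8.\qquad\square
$$

## 3. Updating the Variances

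In this section, we study one pair of alternatives in standardized form.

### 3.1. Main Idea

Let $\xi_{i,j}$, for $i=1,2$ and $j\ge1$, be independent standard normal variables. Let $\bar\xi_i(t)$ be their sample means, and let $\mathcal F_t$ be generated by the first $t$ pairs. Fix $\theta>0$, $\beta\in(0,1)$, and $p_1,p_2\ge0$ with $p_1+p_2=1$. Define
$$
Y_t=\sum_{j=1}^t\left(\sqrt{p_1}\,\xi_{1,j}+\sqrt{p_2}\,\xi_{2,j}-\theta\right),\qquad
V_t=\sum_{i=1}^2p_i\sum_{j=1}^t\left(\xi_{i,j}-\bar\xi_i(t)\right)^2 .
$$
Put $L=\log(1/\beta)$ and, for $t\ge4$,
$$
\ell_t=\frac{2L}{t-3},\qquad x_t=e^{\ell_t}-1,\qquad
R_t=\theta\psi(Y_t)+\frac{\theta^2t}{2}-\frac{x_tV_t}{2}.
$$
Let $\tau=\inf\{t\ge n_0:R_t\ge0\}$. We consider two cases.

- In the *one-sided case*, $\psi(y)=y$ and $\pi=\mathbb P(\tau<\infty)$.
- In the *two-sided case*, $\psi(y)=|y|$ and $\pi=2\mathbb P(\tau<\infty,\,Y_\tau\ge0)$.

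**Theorem 1.** *There is an absolute constant $n_*$ such that, if $n_0\ge4$ and $\max\{n_0,1/\beta\}\ge n_*$, then $\pi\le\beta$ in both cases, for all $\theta$, $p_1$ and $p_2$.*

The proof uses a different change of measure for each crossing time. The Helmert residuals are
$$
\eta_{i,j}=\sqrt{(j-1)/j}\,\left[\xi_{i,j}-\bar\xi_i(j-1)\right],
$$
and $V_t=\sum_ip_i\sum_{j=2}^t\eta_{i,j}^2$. Let $\mathbb Q_t$, with expectation $\mathbb E_t$, be the law on $\mathcal F_t$ under which the following variables are independent:
$$
\bar\xi_i(t)\sim N\left(\theta\sqrt{p_i},\frac1t\right),\qquad
\eta_{i,j}\sim N\left(0,\frac1{1+p_ix_t}\right),\quad 2\le j\le t .
$$
Then
$$
\frac{d\mathbb Q_t}{d\mathbb P}=\frac{\exp(\theta Y_t+\theta^2t/2-x_tV_t/2)}{\beta w_t},\qquad
w_t=e^{-\ell_t}\left(1+\frac{p_1p_2x_t^2}{1+x_t}\right)^{-(t-1)/2}. \tag{1}
$$
Under $\mathbb Q_t$, the sequences $(Y_s,V_s)_{s\le t}$ and $(-Y_s,V_s)_{s\le t}$ have the same law. This is the symmetry behind Fabian's factor of two. Thus, in both cases,
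$$
\frac\pi\beta=\sum_{t\ge n_0}w_t\,\mathbb E_t\left[e^{-R_t};\tau=t\right]. \tag{2}
$$
Since the measures differ, the probabilities $\mathbb Q_t(\tau=t)$ can sum to more than one. With $D_n=\mathbb Q_n(\tau\le n)-\mathbb Q_{n+1}(\tau\le n)$, telescoping gives
$$
\sum_{t=r}^{r'}\mathbb Q_t(\tau=t)\le\mathbb Q_{r'}(\tau\le r')+\sum_{n=r}^{r'-1}D_n . \tag{3}
$$
We will see that, in the critical range, $x_t$ is close to a constant $x$ and the last sum is at most about $x$. The factor $e^{-\ell_t}=1/(1+x_t)$ in (1), which comes from using $t-3$, offsets this excess. The overshoot factor $e^{-R_t}$ then absorbs the approximation errors.

### 3.2. Preliminary Estimates

For $n\ge n_0$, define
$$
u_n=\sum_{i=1}^2\frac{p_ix_n}{1+p_ix_n},\qquad
a_n=\frac{\theta\sqrt n}{2},\qquad
b_n=\frac{(n-1)u_n}{2\theta\sqrt n},\qquad z_n=a_n-b_n .
$$
Notice that $x_n/(1+x_n)\le u_n\le\min\{x_n,2\}$.

When working under $\mathbb Q_n$, write $H_s=x_nV_s/((s-1)u_n)$ for $2\le s\le n$. This is an average of $s-1$ i.i.d. variables, each a convex combination of two $\chi_1^2$ variables. Since $(s-1)x_s$ decreases in $s$,
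$$
\frac{R_s}{\theta\sqrt n}\le\frac{\psi(Y_s)}{\sqrt n}+a_n\frac sn-b_nH_s,\qquad 4\le s\le n, \tag{4}
$$
with equality at $s=n$.

Under $\mathbb Q_n$, we have $Y_n\sim N(0,n)$. The sequence $Y_s-(s/n)Y_n$ is independent of $Y_n$ and is a standard Gaussian random-walk bridge multiplied by $\sqrt{u_n/x_n}\le1$. Hence $\mathbb E_nY_s^2\le s$ and $\mathbb E_n\max_{s\le n}Y_s^2\le Cn$. Moreover, $Y_s$ is independent of $H_s$, because it is a function of $Y_n$ and the residuals with indices above $s$.

Convexity and the chi-square Chernoff bound give
$$
\mathbb Q_n(H_s\le y)\le(ye^{1-y})^{(s-1)/2}\le Ce^{-cs}y^{3/2},\qquad s\ge4,\quad 0\le y\le3/4 . \tag{5}
$$
By (4), $R_s\ge0$ implies $H_s\le(|Y_s|+\theta s/2)/(b_n\sqrt n)$. Conditioning on $Y_s$ and summing (5) over $s$, we obtain, for $\theta\le2$,
$$
\mathbb Q_n\left(R_s\ge0\text{ and }H_s\le3/4\text{ for some }4\le s\le n\right)\le C(b_n\sqrt n)^{-3/2}. \tag{6}
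$$

Let $\mathrm{sd}_n$ denote standard deviation under $\mathbb Q_n$, and put
$$
G_n=\frac{V_n-\mathbb E_nV_n}{\mathrm{sd}_n(V_n)},\qquad
\kappa_n=\frac{(x_n-x_{n+1})\,\mathrm{sd}_n(V_n)}2,\qquad
\rho_n=b_n\,\mathrm{sd}_n(H_n).
$$

**Lemma 1.** *If $\theta\le2$, then $\mathbb Q_n(\tau\le n)\le C(1+|z_n|)^{-3/2}$ when $z_n\le0$, and $\mathbb Q_n(\tau>n)\le C(1+z_n)^{-3/2}$ when $z_n\ge0$.*

*Proof.* We drop the subscript $n$ from $a_n$, $b_n$ and $z_n$, and may assume $|z|\ge1$. If $z>0$, then $b\le a\le\sqrt n$. The event $\tau>n$ implies $|Y_n|/\sqrt n+b|H_n-1|>z$, which has probability at most $C/z^2$.

Suppose $z<0$, so that $b=a+|z|$. Except with probability $C/z^2$, we have $\max_s|Y_s|\le|z|\sqrt n/2$. Then $R_s\ge0$ requires
$$
H_s\le1-\frac{|z|/2+a(1-s/n)}{b}.
$$
If $|z|\ge a$ or $s\le n/2$, the right side is at most $3/4$, and (6) applies. Otherwise $b\le2\sqrt n$ and $s>n/2$, and $H_s\le1-|z|/(4\sqrt n)$. By Kolmogorov's inequality, this occurs for some such $s$ with probability at most $C/z^2$. $\square$

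**Lemma 2.** *Suppose that $\theta\le2$, $x_n\le\bar x$, and $n$ is sufficiently large in terms of $\bar x$. With constants depending only on $\bar x$, we have $\kappa_n\le Cx_n/\sqrt n$ and*
$$
|D_n|\le C\frac{x_n}{\sqrt n}(1+|z_n|)^{-9/8},\qquad
D_n=-\kappa_n\mathbb E_n[G_n;\tau\le n]+\mathcal O(x_n/n).
$$

*Proof.* Since $\ell_n-\ell_{n+1}=\ell_n/(n-2)$,
$$
0\le x_n-x_{n+1}\le2(1+x_n)x_n/n. \tag{7}
$$
This gives the bound on $\kappa_n$.

The $2n$ coordinates $\bar\xi_i(n)$ and $\eta_{i,j}$, $2\le j\le n$, are independent and normal under both $\mathbb Q_n$ and $\mathbb Q_{n+1}$, with the same means. Their precision ratios are $1+\varepsilon_l$, $l=1,\ldots,2n$, with $|\varepsilon_l|\le Cx_n/n$. For the residuals, this follows from (7). For the means, it follows from $\bar\xi_i(n)=\bar\xi_i(n+1)-\eta_{i,n+1}/\sqrt{n(n+1)}$.

The likelihood ratio $\Lambda=d\mathbb Q_{n+1}/d\mathbb Q_n$ on $\mathcal F_n$ therefore satisfies
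$$
\log\Lambda=-\frac12\sum_l\varepsilon_l(\zeta_l^2-1)+\mathcal O(x_n^2/n),
$$
where the $\zeta_l$ are independent standard normal variables under $\mathbb Q_n$. The residuals contribute exactly $\kappa_nG_n$ to the first term. The two means contribute $\mathcal O(x_n/n)$ in $L^8$. Thus $\|\log\Lambda\|_8\le Cx_n/\sqrt n$, and the chi-square moment generating function gives $\|\Lambda\|_8\le C$.

Using $|e^y-1|\le|y|(1+e^y)$ and $|e^y-1-y|\le y^2(1+e^y)$, we get
$$
\|\Lambda-1\|_4\le Cx_n/\sqrt n,\qquad \|\Lambda-1-\kappa_nG_n\|_1\le Cx_n/n .
$$
Finally, $D_n=-\mathbb E_n[\Lambda-1;\tau\le n]=\mathbb E_n[\Lambda-1;\tau>n]$. Both claims follow, the first by Hölder's inequality and Lemma 1. $\square$

In the next lemma, all parameters other than $\psi$ may vary with $n$. Let $G$ be a standard normal variable and $\phi$ its density.

**Lemma 3.** *Suppose that $n\to\infty$, $n\ge n_0\ge4$, $\theta\le2$ and $z_n\to z\in\mathbb R$.*

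*(a) If $a_n\to\infty$ and $\rho_n\to\rho$, then $-\mathbb E_n[G_n;\tau\le n]\to g_\rho(z)$, where $g_0=0$ and*
$$
g_\rho(z)=\mathbb E\,\phi\left(\frac{\psi(G)+z}{\rho}\right),\qquad\rho>0 .
$$
*The function $g_\rho$ is continuous and nonnegative, and its integral is $\rho$.*

*(b) If $a_n$ is bounded, then $\mathbb E_n[G_n;\tau\le n]\to0$.*

*Proof.* (a) Here $b_n/a_n\to1$. By (4), with probability tending to one, a crossing at $s\le n/2$ requires $H_s\le3/4$. Such crossings are negligible by (6).

For $s>n/2$, the right side of (4) equals
$$
\psi(Y_s)/\sqrt n-b_n(H_s-1)+z_n-a_n(1-s/n).
$$
Since $b_n=\mathcal O(\sqrt n)$, the first two terms, interpolated as functions of $s/n$, are tight in $C[1/2,1]$. Since $a_n\to\infty$, the maximum of the whole expression exceeds its value at $s=n$ by $o_p(1)$. That value is
$$
R_n/(\theta\sqrt n)=\psi(Y_n/\sqrt n)+z_n-\rho_nG_n,
$$
which has a uniformly bounded density. Hence $\{\tau\le n\}$ and $\{R_n\ge0\}$ differ by an event of vanishing probability.

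The variable $G_n$ is independent of $Y_n$, bounded in $L^2$, and asymptotically standard normal. The limit now follows from $-\mathbb E[G;G\le y]=\phi(y)$. The stated properties of $g_\rho$ follow from its formula.

(b) Pass to a subsequence along which $a_n\to a$, $b_n\to b$, $n_0/n\to y_0$, and $p_1$ converges. Then $\theta\to0$ and $u_n\to0$, so $x_n\to0$.

Represent $\mathbb Q_n$ by shifting i.i.d. standard normal variables and rescaling their residuals. The rescaling changes $Y_s/\sqrt n$ by $o_p(1)$, uniformly in $s$. Up to $o_p(1)$, $G_n$ is a normalized sum of centered squares of these variables. Since $G$ and $G^2-1$ are uncorrelated, Donsker's theorem shows that $Y_{\lfloor ny\rfloor}/\sqrt n$ and $G_n$ converge jointly to a Brownian motion $B_y$ and an *independent* standard normal variable.

Fix $\varepsilon>0$. Uniformly for $\varepsilon n\le s\le n$, we have $H_s\to1$ in probability and $(s-1)x_s/((n-1)x_n)\to1$. Thus $R_{\lfloor ny\rfloor}/(\theta\sqrt n)$ converges to $\psi(B_y)+ay-b$ on $[\varepsilon,1]$.

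We claim that the indicator of $\{\tau\le n\}$ converges, jointly with $G_n$, to that of
$$
\Big\{\max_{y_0\le y\le1}[\psi(B_y)+ay]\ge b\Big\}.
$$
If $y_0>0$, this holds because the maximum has a continuous distribution. If $y_0=0<b$, we use in addition that crossings before $\varepsilon n$ are negligible as $\varepsilon\downarrow0$, by (4) and (6). If $y_0=b=0$, the limiting event has probability one. So does $\{\tau\le n\}$ in the limit, because $\max_{[0,1]}B>0$ almost surely.

Independence and the $L^2$ bound on $G_n$ finish the proof. $\square$

### 3.3. Proof of Theorem 1

Suppose the theorem is false. Then there is a sequence of parameters with $\max\{n_0,L\}\to\infty$ and $\pi>\beta$. Passing to a subsequence, we may assume that $\psi$ is fixed and that either $\theta\to0$ or $\theta\ge\theta_0>0$. All limits below are taken along this sequence.

**Case 1: $\theta\to0$.** Put
$$
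M=\sum_{t\ge n_0}w_t\mathbb Q_t(\tau=t),\qquad
M_\varepsilon=\sum_{t\ge n_0}w_t\mathbb Q_t(\tau=t,\ R_t<\varepsilon\theta).
$$

*Step 1: $M\le1+o(\theta)$ for either choice of $\psi$.* Let $r$ be the first $t\ge n_0$ with $x_t\le1/10$. Then $r\to\infty$.

For $n_0\le t<r$, we have $u_t\ge1/11$. Under $\mathbb Q_t$, the event $R_t\ge0$ then requires $H_t\le C\theta(|Y_t|/t+\theta)$. This bound exceeds $3/4$ with probability at most $2e^{-ct/\theta^2}$. By (5),
$$
\sum_{n_0\le t<r}\mathbb Q_t(R_t\ge0)=\mathcal O(\theta^{3/2}). \tag{8}
$$

Now let $n\ge r$. By (7), $u_{n+1}/x_{n+1}\le(1+0.22/n)\,u_n/x_n$. Since $(n-1)x_n$ decreases,
$$
b_{n+1}/b_n\le(1+0.22/n)(1+1/n)^{-1/2}\le1-c/n .
$$
The intervals $[z_n,z_n+cb_n/n)$ are therefore disjoint. Their lengths are at most $C(1+|z_n|)$, because $b_n\le|z_n|+\sqrt n$. Also, $x_n/\sqrt n\le C\theta b_n/n$. Comparison with an integral gives
$$
\sum_{n\ge r}\frac{x_n}{\sqrt n}(1+|z_n|)^{-17/16}\le C\theta\int_{\mathbb R}(1+|z|)^{-17/16}dz\le C\theta . \tag{9}
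$$

Fix $K$. By Lemma 2 and (9), the terms with $|z_n|>K$ contribute at most $CK^{-1/16}\theta$ to $\sum_{n\ge r}|D_n|$.

If $|z_n|\le K$, then $\rho_n\le C(\theta+K/\sqrt n)\to0$. Applying Lemma 3 along subsequences shows that $\mathbb E_n[G_n;\tau\le n]\to0$ uniformly over these $n\ge r$. By Lemma 2 and (9), these terms contribute $o(\theta)$.

Letting $K\to\infty$ gives $\sum_{n\ge r}|D_n|=o(\theta)$. The claim follows from (3), (8) and $w_t\le1$.

*Step 2: $\limsup M_\varepsilon\le C\varepsilon$ whenever $1/\varepsilon$ is a positive integer.* A first two-sided crossing with $Y_t\ge0$ is also a first one-sided crossing, with the same $R_t$. By symmetry, the two-sided $M_\varepsilon$ is at most twice the one-sided one. It thus suffices to treat the one-sided case.

We first discard the times with $x_t>\theta/25$. Those before $r$ are covered by (8). If the last such time $r'$ is at least $r$, then $b_{r'}\ge c\sqrt{r'}$, so $z_{r'}\to-\infty$. By (3), Lemma 1 and Step 1, the times in $[r,r']$ contribute $o(1)$.

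We also discard the events $\max_i|\bar\xi_i(t)|>1$. They contribute at most $\sum_{t\ge r}4e^{-t/8}=o(1)$.

For a remaining time $t$, let
$$
\Gamma_t=\{\tau=t,\ R_t<\varepsilon\theta,\ \max_i|\bar\xi_i(t)|\le1\},\qquad
E_t=\{\tau>t,\ R_t\ge-\theta,\ \max_i|\bar\xi_i(t)|\le2\}.
$$
For $y\in\{\varepsilon,2\varepsilon,\ldots,1\}$, subtract $y\sqrt{p_i}/t$ from every $\xi_{i,j}$ with $j\le t$. This leaves each $V_s$ unchanged and lowers $R_s$ by $\theta ys/t$. The $1/\varepsilon$ translates of $\Gamma_t$ are thus disjoint subsets of $E_t$.

The translation multiplies the $\mathbb P$-density by $\exp\{y(Y_t+\theta t)/t-y^2/(2t)\}$. On $\Gamma_t$ we have $Y_t\ge-\theta t/2$, so this factor is at least $1/2$. Hence $\mathbb P(\Gamma_t)\le2\varepsilon\mathbb P(E_t)$.

On $E_t$, if both $\xi_{1,t+1}$ and $\xi_{2,t+1}$ lie in $[2,3]$, then
$$
R_{t+1}-R_t\ge2\theta-\theta^2/2-25x_t/2\ge\theta .
$$
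Therefore $\mathbb P(E_t)\le C\,\mathbb P(\tau=t+1)$. By (1) and (2),
$$
\sum_tw_t\mathbb Q_t(\Gamma_t)\le\frac{e^{\varepsilon\theta}}\beta\sum_t\mathbb P(\Gamma_t)\le C\varepsilon\,\frac{\mathbb P(\tau<\infty)}\beta\le C\varepsilon M .
$$
Together with Step 1, this proves the claim.

*Step 3.* Fix $\varepsilon$ so that eventually $M_\varepsilon\le1/2$. By (2),
$$
\pi/\beta\le e^{-\varepsilon\theta}M+(1-e^{-\varepsilon\theta})M_\varepsilon\le1-\varepsilon\theta/2+o(\theta).
$$
This is eventually less than one, a contradiction.

**Case 2: $\theta\ge\theta_0$.** Constants may now depend on $\theta_0$.

*Step 1: reduction to a window of times.* Under $\mathbb Q_t$, we have $R_t/(\theta\sqrt t)=\psi(G)+z_t-\zeta$, where $\zeta=b_t(H_t-1)$ is independent of $G$ and $\mathbb E_t\zeta^2\le C$. The density of $\psi(G)-\zeta$ at $y$ is therefore at most $C(1+|y|)^{-2}$. Put
$$
f_t=e^{-\ell_t}t^{-1/2}(1+|z_t|)^{-2}.
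$$
It follows that $w_t$ times the density of $R_t$ at $y\ge0$ is at most $C(1+y)^2f_t$. Thus, for $\varepsilon\le1$,
$$
w_t\mathbb E_t[e^{-R_t};R_t\ge0]\le Cf_t,\qquad w_t\mathbb Q_t(0\le R_t<\varepsilon)\le C\varepsilon f_t . \tag{10}
$$

If $u_t\le\theta^2/2$, then $z_t\ge\theta\sqrt t/4$. The sum of $f_t$ over these times is at most $C\sum_{t\ge n_0}e^{-\ell_t}t^{-3/2}$, which tends to zero because $\max\{n_0,L\}\to\infty$. If $\theta>2$, this covers all times, so we may assume $\theta\le2$. Every other time satisfies $\ell_t\ge\underline\ell:=\log(1+\theta_0^2/2)$.

The derivative of $\sum_ip_ix/(1+p_ix)$ is at least $(1+x)^{-2}$. Hence
$$
u_t-u_{t+1}\ge e^{-\ell_{t+1}}-e^{-\ell_t}\ge e^{-\ell_t}\ell_t/t .
$$
On a dyadic block $T\le t<2T$, put $y_t=\sqrt T(\theta^2-u_t)$ and $d_t=e^{-\ell_t}\ell_t/(2\sqrt T)\le1$. The intervals $[y_t,y_t+d_t)$ are disjoint. Moreover, $1+|z_t|\ge c(1+|y_t|)$ and $e^{-\ell_t}t^{-1/2}\le2d_tT/L$. The sum of $e^{-\ell_t}t^{-1/2}(1+|z_t|)^{-3/2}$ over the block is therefore at most $CT/L$.

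A block containing a time with $\ell_t\ge\ell$ has $T\le8L/\ell$. Summing over blocks gives, for every $\ell>0$,
$$
\sum_{t:\,\ell_t\ge\ell}e^{-\ell_t}t^{-1/2}(1+|z_t|)^{-3/2}\le C/\ell . \tag{11}
$$
In particular, $\sum_tf_t\le C$. By (10), we can fix $\varepsilon>0$ with
$$
\sum_tw_t\mathbb Q_t(0\le R_t<\varepsilon)\le1/2 . \tag{12}
$$

Fix $K\ge1$. Let $\mathcal W$ be the smallest integer interval containing all $t\ge n_0$ with $\underline\ell\le\ell_t\le K$ and $|z_t|\le K$. By (10) and (11), the times outside $\mathcal W$ contribute at most $C/\sqrt K+o(1)$ to (2).

*Step 2: $\limsup\sum_{t\in\mathcal W}w_t\mathbb Q_t(\tau=t)\le1$.* We may assume that $\mathcal W$ is nonempty. Its elements tend to infinity and lie within constant factors of one another. By monotonicity of $u_t$, we have $u_t-\theta^2=\mathcal O(t^{-1/2})$ throughout $\mathcal W$, so $z_t$ is bounded there.

It suffices to consider subsequences along which $\theta$ and $p_1$ converge and $x_t\to x\in(0,\infty)$ uniformly on $\mathcal W$. If $p_1p_2$ has a positive limit, then $w_t\le e^{-c't}$ for some $c'>0$ by (1), and the sum tends to zero.

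Otherwise $p_1p_2\to0$, and the limit of $\theta$, which we again call $\theta$, satisfies $\theta^2=x/(1+x)$. Put $\ell=\log(1+x)$. Uniformly for $n\in\mathcal W$,
$$
x_n-x_{n+1}\sim\frac{\ell(1+x)}n,\qquad
\kappa_n\sim\frac{\ell}{\sqrt{2n}},\qquad
\rho_n\to\frac\theta{\sqrt2},\qquad
z_{n+1}-z_n\sim\frac{\ell}{2\theta(1+x)\sqrt n}.
$$
Lemmas 2 and 3(a) give
$$
D_n=\sqrt2\,\theta(1+x)\left[g_{\theta/\sqrt2}(z_n)+o(1)\right](z_{n+1}-z_n).
$$
The sum of the $D_n$ in (3) is thus a Riemann sum over a bounded range. It is at most
$$
\sqrt2\,\theta(1+x)\int_{\mathbb R}g_{\theta/\sqrt2}(z)\,dz+o(1)=\theta^2(1+x)+o(1)=x+o(1).
$$
Since $w_t\le1/(1+x)+o(1)$, the claim follows from (3).

*Step 3.* Combining (2), (12) and Step 2 gives
$$
\limsup\pi/\beta\le e^{-\varepsilon}+\frac{1-e^{-\varepsilon}}2+\frac C{\sqrt K}.
$$
Neither $\varepsilon$ nor $C$ depends on $K$, so the right side is less than one for large $K$. This contradiction proves Theorem 1. $\square$

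## 4. New Procedures and Statistical Analysis

Put $n^*=2n_*$. The validity results in this section assume
$$
n_0\ge4\qquad\text{and}\qquad\max\{n_0,(k-1)/\alpha\}\ge n^* . \tag{13}
$$

### 4.1. The Procedure

**The Updated Parallelized Paulson's Procedure (UPPP)**

**Step 1. (Input):** Choose $\alpha$, $\delta$, $\lambda\in(0,\delta)$, $n_0\ge4$ and the number of workers $m$. Set $\beta=\alpha/(k-1)$ and
$$
h_t^2=\frac{t-1}{4(\delta-\lambda)}\left[\beta^{-2/(t-3)}-1\right]. \tag{14}
$$

**Step 2. (Initialization):** Take $n_0$ observations from each alternative. Set $\mathcal I=\{1,\ldots,k\}$ and $t=n_0$.

**Step 3. (Screening):** For $i\in\mathcal I$, compute $W_i^\pm(t)=t\bar X_i(t)\pm h_t^2S_i^2(t)$. Let $i^*$ maximize $W_i^-(t)$ over $\mathcal I$. Retain $i^*$ and those $i\in\mathcal I$ for which
$$
W_i^+(t)\ge W_{i^*}^-(t)+\lambda t . \tag{15}
$$

**Step 4. (Stopping Rule):** If $|\mathcal I|=1$, select the survivor. Otherwise compute
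$$
N_{\max}(t)=\max_{i\ne j\in\mathcal I}\left\lfloor h_t^2\left[S_i^2(t)+S_j^2(t)\right]/\lambda\right\rfloor+1 .
$$

a. If $t\ge N_{\max}(t)$, select the survivor with the largest sample mean.

b. Otherwise let $t'=t+1$ if $|\mathcal I|>m$, and $t'=\min\{2t,N_{\max}(t)\}$ if $|\mathcal I|\le m$. Sample every survivor up to size $t'$, set $t=t'$, and return to Step 3.

The form of Step 3 is due to Zhong et al. (2022), and their division of work between master and workers applies unchanged. Each alternative carries a running mean and a running sum of squares, so a round takes $\mathcal O(k)$ operations. The final stage may now need several batches, because its ending point is re-estimated.

### 4.2. Statistical Validity

**Theorem 2.** *Assume (13). For independent normal alternatives with arbitrary variances, any $\lambda\in(0,\delta)$ and any $m\ge1$, the following hold.*

*(a) If $\mu_k-\mu_{k-1}\ge\delta$, UPPP selects alternative $k$ with probability at least $1-\alpha$.*

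*(b) If the term $\lambda t$ in (15) is replaced by $-(\delta-\lambda)t$, the selected alternative $I$ satisfies $\mathbb P(\mu_k-\mu_I<\delta)\ge1-\alpha$ for all means.*

The modification in (b) is that of Kao and Lai (1980), which Zhong et al. (2022) also use.

*Proof.* Both versions stop almost surely, by Proposition 2 below. For $i<k$, let $B_i$ be the event that, for some $t\ge n_0$,
$$
Z_{ik}(t)+(\mu_k-\mu_i)t-(\delta-\lambda)t\ge h_t^2\left[S_i^2(t)+S_k^2(t)\right]. \tag{16}
$$
Set $\sigma^2=\sigma_i^2+\sigma_k^2$, $p_1=\sigma_i^2/\sigma^2$ and $\theta=2(\delta-\lambda)/\sigma$. Let $\xi_{1,j}$ be the standardized observations of $i$, and let $\xi_{2,j}$ be the negatives of those of $k$. Multiplying (16) by $\theta/\sigma$ gives exactly the one-sided inequality $R_t\ge0$. By Theorem 1, $\mathbb P(\bigcup_{i<k}B_i)\le\alpha$.

In (a), an error means that some $i$ eliminates $k$ in Step 3 or is preferred to $k$ in Step 4a. In the latter case, $Z_{ik}(t)\ge0$ and $\lambda t>h_t^2[S_i^2(t)+S_k^2(t)]$. In both cases,
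$$
Z_{ik}(t)+\lambda t\ge h_t^2\left[S_i^2(t)+S_k^2(t)\right].
$$
Since $\mu_k-\mu_i\ge\delta$, this implies (16).

In (b), elimination of $k$ by $i$ implies (16) because $\mu_k\ge\mu_i$. If $k$ survives and an alternative $i$ with $\mu_k-\mu_i\ge\delta$ is selected in Step 4a, then (16) follows as in (a). $\square$

### 4.3. The Kim–Nelson Region

Let UKN denote the following all-pairwise procedure. Use (14) with $\lambda=\delta/2$ and $\beta=2\alpha/(k-1)$. At each $t=n_0,n_0+1,\ldots$, eliminate $i$ if some $j$ that survived the previous round satisfies
$$
Z_{ji}(t)>\max\{0,\ h_t^2S_{ij}^2(t)-\lambda t\}.
$$
Stop when one alternative remains.

There are two versions. In the first, $S_{ij}^2(t)=S_i^2(t)+S_j^2(t)$ and the alternatives are independent. In the second, $S_{ij}^2(t)$ is the sample variance of the paired differences. This version allows CRNs: the observation vectors may be i.i.d. multivariate normal with any nonsingular covariance matrix.

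**Theorem 3.** *If (13) holds and $\mu_k-\mu_{k-1}\ge\delta$, both versions of UKN select alternative $k$ with probability at least $1-\alpha$.*

*Proof.* The procedure stops almost surely, because $h_t^2S_{ij}^2(t)$ converges and ties have probability zero.

Fix $i<k$. Let $\sigma^2$ be the variance of one difference between $i$ and $k$, and put $\theta=\delta/\sigma$. Choose $p_1$ as above in the first version and $p_1=1$ in the second. We may then write
$$
\sigma Y_s=Z_{ik}(s)+(\mu_k-\mu_i-\delta)s\ge Z_{ik}(s).
$$
Put $v_s=\max\{0,h_s^2S_{ik}^2(s)-\lambda s\}$. The two-sided inequality $R_s\ge0$ is equivalent to $\sigma|Y_s|\ge v_s$.

If $i$ eliminates $k$ at time $t$, then $\sigma Y_s\ge-v_s$ for $n_0\le s<t$, and $\sigma Y_t>v_t$. Thus $\tau\le t$ and, almost surely, $Y_\tau\ge0$. By Theorem 1, this has probability at most $\beta/2=\alpha/(k-1)$. Summing over $i$ proves the theorem. $\square$

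### 4.4. Sample Size

As $t$ grows, $h_t^2$ decreases to $L/(2(\delta-\lambda))$, which is Paulson's constant for known variances. The next result shows that the triangle closes at most $L+3$ observations after the known-variance ending point, evaluated at the current estimates.

**Proposition 2.** *We have $\lambda t>h_t^2[S_i^2(t)+S_j^2(t)]$ whenever*
$$
t\ge\frac{L\,[S_i^2(t)+S_j^2(t)]}{2\lambda(\delta-\lambda)}+L+3 .
$$
*Moreover, if all variances are at most $\bar\sigma^2$, then both versions of UPPP in Theorem 2 satisfy*
$$
\mathbb E[\mathcal N]\le Ck\left[n_0+\left(1+\frac{\bar\sigma^2}{\lambda(\delta-\lambda)}\right)\log\frac k\alpha\right].
$$

*Proof.* Let $y=4\lambda(\delta-\lambda)/[S_i^2(t)+S_j^2(t)]$. The first inequality holds if $x_t\le y$, that is, if $t-3\ge2L/\log(1+y)$. The first claim now follows from $1/\log(1+y)\le1/y+1/2$.

Let $T$ be the last $t\ge n_0$ with $\max_iS_i^2(t)>4\bar\sigma^2$, and set $T=0$ if there is none. The chi-square Chernoff bound gives $\mathbb P(T\ge t)\le Cke^{-t/2}$, so $\mathbb E T\le C\log k$. The procedure has stopped by its first round beyond
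$$
\max\left\{T,\ \frac{4L\bar\sigma^2}{\lambda(\delta-\lambda)}+L+3\right\}.
$$
Sample sizes at most double between rounds, which proves the second claim. $\square$

For fixed $n_0$, this bound is $\mathcal O(k\log k)$, while the lower bound for PPP in Proposition 1 has order $k^{1+2/(n_0-1)}$. PPP can also reach order $k\log k$ by taking $n_0$ proportional to $\log k$. However, its boundary constant then stays above the known-variance constant by a fixed factor throughout the run.

## 5. Necessity of the Correction

In this section, we replace $t-3$ by $t-\gamma$ in $\ell_t$ and in (14). Here $1\le\gamma<3$, and the integer $n_0>\gamma$ is fixed. For $k=2$ and $\gamma=1$, the second version of UKN is KN++ with sample variances updated after every observation.

**Lemma 4.** *In the two-sided case with $p_1=1$, for every $A>0$ there is a $\theta\in(0,1)$ such that $\liminf_{\beta\to0}\pi/\beta\ge A$.*

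*Proof.* Identity (2) now holds with $w_t=e^{-(\gamma-1)\ell_t/2}$. Fix $\ell\ge2$, put $\theta^2=1-e^{-\ell}$ and $t^*=2L/\ell$, and let $L\to\infty$. Consider the times with
$$
|t-t^*|\le e^\ell\sqrt{t^*}/\ell . \tag{17}
$$
For these times, $\ell_t\to\ell$ and $|\theta^2-u_t|\le(1+o(1))/\sqrt{t^*}$. Hence eventually $|z_t|\le1$.

Under $\mathbb Q_t$, the central limit theorem shows that $1\le b_t(H_t-1)\le2$ eventually has probability at least an absolute constant $c_0>0$.

Running averages of i.i.d. normal or $\chi_1^2$ variables are almost surely bounded, and those of $\chi_1^2$ variables are also bounded away from zero. Apply the upper bounds backward from time $t$ and the lower bound forward from time $2$. This gives an absolute constant $K$ such that, with probability at least $1-c_0/2$,
$$
\left|Y_s-\frac stY_t\right|\le K(t-s),\qquad V_t\le\left(1+K\frac{t-s}s\right)V_s,\qquad 2\le s<t. \tag{18}
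$$

Both events depend only on the residuals, which are independent of $Y_t\sim N(0,t)$. Given their intersection, the condition $0\le R_t\le1$ places $|Y_t|/\sqrt t$ in an interval of length $1/(\theta\sqrt t)$ with left endpoint in $[0,3]$. It therefore has conditional probability at least $c/\sqrt t$.

We show that these conditions force $\tau=t$ when $\ell$ is large. Put $A_s=x_sV_s/2$, so that $A_t\ge t/4$. Let $n_0\le s<t$ and $j=t-s$. Then $x_s/x_t\ge e^{\ell_s-\ell_t}\ge e^{\ell_tj/s}$. If $\ell_t\ge K$, (18) gives
$$
A_s\ge\frac stA_t\,e^{(\ell_t-K)j/s}\ge\frac stA_t+\frac{(\ell_t-K)j}4 .
$$
On the other hand,
$$
\theta|Y_s|+\frac{\theta^2s}2\le\frac st(A_t+R_t)+Kj\le\frac stA_t+1+Kj .
$$
If $\ell>5K+5$, it follows that $R_s<0$ for all such $s$ once $L$ is large.

Summing (2) over the times in (17) gives
$$
\liminf_{\beta\to0}\pi/\beta\ge c\,e^{(3-\gamma)\ell/2}/\ell .
$$
Since $\gamma<3$, the right side tends to infinity with $\ell$. $\square$

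**Theorem 4.** *Let $1\le\gamma<3$ and $\lambda=\delta/2$. Let $e(k,\alpha)$ be the supremum, over the variances of independent alternatives, of the probability of incorrect selection in the slippage configuration.*

*(a) For UPPP with $m=1$, and for both versions of UKN, $e(2,\alpha)/\alpha\to\infty$ as $\alpha\to0$.*

*(b) For the first version of UKN and every fixed $\alpha$, $e(k,\alpha)\to1$ as $k\to\infty$.*

*Proof.* We use examples in which one variance is zero. In these examples, an error is determined by finitely many comparisons, each almost surely strict. By Fatou's lemma, the resulting lower bounds also hold for the supremum over positive variances. Fix $A$ and take $\theta$ from Lemma 4.

(a) Let $\sigma_1=0$ and $\sigma_2=\delta/\theta$. None of the procedures stops before the two-sided crossing time $\tau$. Each selects alternative 1 if $Y_\tau>0$. For UPPP, this uses $W_1^-(\tau)>W_2^-(\tau)$ on that event. The error probability is thus at least $\pi/2$. Since $\beta\ge\alpha$ and $A$ is arbitrary, (a) follows.

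(b) Let $\sigma_k=0$ and $\sigma_i=\delta/\theta$ for $i<k$. Put $v_i(s)=\max\{0,h_s^2S_i^2(s)-\lambda s\}$. Let $F_i$ be the event that $Z_{ik}(s)$ is positive at the first time $s\ge n_0$ with $|Z_{ik}(s)|\ge v_i(s)$. The events $F_i$, $i<k$, are independent and have probability $\pi/2$.

Suppose that $F_i$ occurs and $k$ is never eliminated. Every survivor $j$ then satisfies $Z_{jk}(s)\le v_j(s)$. Before the crossing time of $i$, it follows that
$$
Z_{ji}(s)<v_i(s)+v_j(s)\le\max\left\{0,\ h_s^2[S_i^2(s)+S_j^2(s)]-\lambda s\right\}.
$$
Thus $i$ survives until its crossing time and then almost surely eliminates $k$, a contradiction.

Hence $e(k,\alpha)\ge1-(1-\pi/2)^{k-1}$. Since $\beta=2\alpha/(k-1)$, the lower limit of this bound is at least $1-e^{-A\alpha}$. Letting $A\to\infty$ proves (b). $\square$

For $n_0\ge4$, both limits in Theorem 4 eventually satisfy (13). The number 3 therefore cannot be lowered in Theorem 2(a) or Theorem 3.

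## 6. Conclusions

For normal alternatives, and under condition (13), the finite-sample guarantees of PPP do not require frozen variances. Updating is valid with the exponent $2/(t-3)$, preserves the linear comparison cost, and brings the boundary constant down to its known-variance value in the limit. The same correction works for the Kim–Nelson region. Smaller corrections fail, including the uncorrected exponent of KN++.

We have not computed $n^*$, so our results do not certify a particular numerical choice of $n_0$, $k$ and $\alpha$. We do not know whether the second condition in (13) is needed.
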